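\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rpred}{R_{\mathrm{pred}}}
\newcommand{\Rres}{R_{\mathrm{res}}}
\newcommand{\Rtr}{R_{\mathrm{tr}}}

\title{The Optimal Regret--Reserve Tradeoff\\
for Online Storage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a finite store with adversarial arrivals and adversarial
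convex withdrawal costs. The controller competes with $N$ arbitrary
causal policies that operate with capacity $B$, and its own capacity is
$B+b$. Without leakage, any reserve $b>0$ makes the price of the dynamics
independent of the horizon: a deterministic feasible controller attains
the regret bound of stateless exponential weights plus
$B^2\log N/(4b)+b/2$. An additive bound of this kind holds on every
acyclic storage network, and it can fail when there is a cycle. For one
store with retention time $\tau$ and cost curvature $\mu\in[0,1]$, and with
$h=\log N$, we prove that the minimax regret is within absolute constant
factors of
\[
\min\Bigl\{\sqrt{Th},\frac h\mu\Bigr\}
+\min\Bigl\{\frac{B^2h}{b}+B\sqrt{h\Bigl(1+\frac T\tau\Bigr)},\
\sqrt{BTh},\ \Bigl(\frac{B^2h^2T}{\mu}\Bigr)^{1/3},\
\frac{\tau h}{\mu}\Bigr\}
\]
once $T$ exceeds a constant multiple of $Bh^{3/2}$. For the logarithmic
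throughput of an energy-harvesting transmitter with a lossless battery,
the minimax regret is $\Theta(T^{1/3})$ without a reserve and is bounded
for every positive reserve.
\end{abstract}

\section{Introduction}

A controller that changes its storage policy does not inherit the stock
that the new policy would have saved. Online control usually pays for this
mismatch at every change. The controller must then learn slowly, and the
memory of the system multiplies the regret. Asgari and
Neely~\cite{asgari2026cumulative} found the exact multiplier for a leaky
store that never fills. Against simplex disturbance-action control (SDAC)
policies, with stock-dependent costs and retention time $\tau$, the
minimax regret is $\Theta(\sqrt T\min\{T,\tau\}^{3/2})$.

The standard energy-harvesting model is at the other extreme. The battery
hardly leaks, it does fill, and the objective depends on the energy spent.
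The design question there is how much capacity a given performance
requires. For independent arrivals, tradeoffs between performance and
capacity are well studied~\cite{huang2013,asgari2020bregman}. We answer the
question for adversarial arrivals and costs. Suppose that $N$ candidate
policies are designed for capacity $B$. How much additional capacity $b$
is needed to do nearly as well as the best of them?

We first show that a reserve turns the multiplier into an additive term
(Theorem~\ref{thm:upper}). For $1$-Lipschitz convex costs, our controller has
regret at most
\[
\sqrt{\frac{T\log N}{2}}+\frac{B^2\log N}{4b}
+\frac b2\Bigl(1+\frac T\tau\Bigr).
\]
The first term is the classical bound for prediction with expert advice,
including its asymptotically optimal constant. For $\eta$-exp-concave
costs it becomes $(\log N)/\eta$. When $\tau=\infty$, the other terms do not
depend on $T$, however small $b$ is. The controller runs exponential
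weights and credits each policy for the stock it holds, at a price
determined by one scalar equation. The same method works on every acyclic
storage network, where the network affects only the additive term
(Theorem~\ref{thm:network}).

We then prove that this tradeoff is optimal. Theorem~\ref{thm:minimax}
gives the minimax regret of a single store jointly in the horizon, the
number of policies, the capacity, the reserve, the retention time, and the
curvature. For two policies, no leakage, and large $T$, the orders are
\[
\begin{array}{c|c|c}
\text{Costs}&b=0&\text{fixed }b\in(0,B]\\ \hline
\text{Convex}&\sqrt{BT}&\sqrt T+B^2/b\\
\text{Strongly convex}&B^{2/3}T^{1/3}&B^2/b
\end{array}
\]
Thus the growth exponent for curved costs is discontinuous at $b=0$. The
same jump occurs for the throughput $\log(1+g_tu_t)$ of a fading channel
(Corollary~\ref{cor:throughput}).

The results assume known dynamics, full cost feedback, and costs that
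depend on withdrawals only. Some restriction of the last kind is
necessary. The lower bound of~\cite{asgari2026cumulative} for
stock-dependent costs holds with unlimited capacity, and
Theorem~\ref{thm:cycle} gives linear regret when a cycle lets the same
stock earn a reward repeatedly. We do not claim that the network factor in
Theorem~\ref{thm:network} is optimal.

\subsection{Related work}

The timing convention, the SDAC class, and the clipping of infeasible
withdrawals are taken from Asgari and
Neely~\cite{asgari2026sdac,asgari2026cumulative}. Our lower bound also
follows their use of blocks that recharge the store and then reveal a
random sign. Their model has $\tau<\infty$ and excludes overflow, so
extra capacity plays no role in it.

For finite buffers, Geulen, V\"ocking, and Winkler~\cite{geulen2010} obtain
$O(\sqrt{BT\log N})$ regret by limiting changes between experts. This is
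the rate in the case $b=\mu=0$ of our theorem. Movement is charged in a
similar way in learning with memory~\cite{anava2015,kumar2023}, linear
control~\cite{agarwal2019}, and stateful pricing~\cite{emek2020}.
Xu~\cite{xu2026} reduces linear control against general policy classes to
learning with switching costs. He proves the reduction tight up to a
system-dependent factor, for unconstrained inputs and costs that may depend
on the state. He also obtains $O(\log N)$ regret for costs that are strongly
convex jointly in state and input, by using the Jensen gain from averaging
to pay for movement. We use that idea in Theorem~\ref{thm:zero}. Our costs
have no curvature in the state, and our lower bound shows that bounded
regret is then impossible in a lossless store without a reserve. With a
reserve, our analysis makes no charge for movement.

Prices that decrease with the battery level are standard in Lyapunov
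optimization for stochastic storage~\cite{huang2013,qin2016}. Asgari and
Neely~\cite{asgari2020bregman} allow adversarial costs, with independent
arrivals and a fixed-action benchmark. Our price depends on the difference
between the actual stock and the stock of the current mixture of policies.
It is applied to each policy's whole stock and is computed together with
the weights.

Learning under a total budget is closely related.
Liakopoulos et al.~\cite{liakopoulos2019} compare with actions that respect
the budget on windows. Braverman et al.~\cite{braverman2025} compare with
strategies whose spending is close to a pacing pattern. They use
random-walk rewards in a lower bound, a device that we also use, and they
pursue optimal pacing rates in~\cite{braverman2026}. The case
$b=\tau=\infty$, $\mu=0$ of our problem is essentially a pacing problem,
and we claim no priority for it. Our subject is the effect of overflow and
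leakage, which a total budget does not have.

Exponential weights and its bounds for convex and exp-concave losses are
classical~\cite{cesabianchi2006}. We express them through the mixability
gap~\cite{derooij2014}. Including a known part of the current loss in the
weights is the principle of optimistic learning~\cite{rakhlin2013}.

\section{Model and feedback}
\label{sec:model}

Write $[y]_+=\max\{y,0\}$. Logarithms are natural unless a base is shown.
A positive number divided by zero is $\infty$, a finite number divided by
$\infty$ is zero, and $0\cdot\infty=0$. The symbols $\gtrsim$ and $\asymp$
hide absolute constants only.

Fix a horizon $T\ge2$ and a retention coefficient $\alpha\in[1/2,1]$, and
let $\tau=(1-\alpha)^{-1}\in[2,\infty]$. A store of capacity $C$ obeys
\begin{equation}
\label{eq:dynamics}
x_1=0,\qquad 0\le u_t\le\min\{1,\alpha x_t\},\qquad
x_{t+1}=\min\{C,\ \alpha x_t-u_t+w_t\}.
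\end{equation}
The withdrawal $u_t$ is chosen first. Afterwards the arrival $w_t\in[0,1]$
and the function $c_t:[0,1]\to\R$ are revealed, and the cost $c_t(u_t)$ is
paid. Each $c_t$ is $1$-Lipschitz, and $c_t(u)-\mu u^2/2$ is convex for a
known $\mu\in[0,1]$. The value $\mu=0$ allows all Lipschitz convex costs.

The \emph{benchmark capacity} is a finite number $B$ with $1\le B\le\tau$.
The upper limit is harmless because the stock never exceeds $\tau$.
A \emph{policy} maps past arrivals and costs to withdrawals that satisfy
\eqref{eq:dynamics} with $C=B$. The controller is given a list $\Pi$ of
$N\ge2$ policies and can simulate their trajectories $(x_t^i,u_t^i)$.
Its own trajectory $(x_t,u_t)$ must satisfy \eqref{eq:dynamics} with
$C=B+b$, where $b\in[0,\infty]$ is the \emph{reserve}. Put
\[
h=\log N,\qquad
\Reg_T(\Pi)=\sum_{t=1}^Tc_t(u_t)-\min_{i\le N}\sum_{t=1}^Tc_t(u_t^i).
\]
A controller may always behave as if its reserve were smaller. By
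induction in \eqref{eq:dynamics}, its real stock is then at least the
simulated stock, so its withdrawals remain feasible. All our upper bounds
are deterministic and hold for each input sequence.

We use three standard inequalities~\cite{cesabianchi2006}. Let $p,q$ be
probability vectors with $p>0$, let $\KL(q\|p)=\sum_iq_i\log(q_i/p_i)$, and
let the entries of $y\in\R^N$ lie in an interval of length $G$. Pinsker's
inequality gives
\begin{equation}
\label{eq:pinsker}
\ip{q-p}{y}^2\le\frac{G^2}{2}\KL(q\|p).
\end{equation}
Jensen's inequality and Hoeffding's lemma give, respectively,
\begin{equation}
\label{eq:hoeffding}
\ip qy-\KL(q\|p)\le\log\sum_ip_i\exp(y_i)\le\ip py+\frac{G^2}{8}.
\end{equation}

\section{Policy mixtures}
\label{sec:mixtures}

Collect the stocks, withdrawals, and residual stocks of the policies in
\[
X_t=(x_t^i)_i,\qquad U_t=(u_t^i)_i,\qquad Z_t=\alpha X_t-U_t.
\]
These vectors are known before the controller acts in round $t$, and
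$X_t,Z_t\in[0,B]^N$. Our controllers select a probability vector $q_t$ and
set
\begin{equation}
\label{eq:action}
v_t=\ip{q_t}{U_t},\qquad u_t=\min\{v_t,\alpha x_t\},\qquad o_t=v_t-u_t.
\end{equation}
The action is feasible, and the shortfall $o_t$ satisfies
$c_t(u_t)\le c_t(v_t)+o_t$. The \emph{stock deficit} relative to a
probability vector $q$ is
\[
e_t(q)=\ip q{X_t}-x_t.
\]

\begin{lemma}[Deficit dynamics]
\label{lem:deficit}
Let $0\le b<\infty$. Under \eqref{eq:action}, every probability vector $q$
satisfies
\[
0\le o_t\le[\alpha e_t(q_t)]_+,\qquad
e_{t+1}(q)\le\max\bigl\{-b,\ \alpha e_t(q_t)-o_t+\ip{q-q_t}{Z_t}\bigr\}.
\]
\end{lemma}

\begin{proof}
Feasibility of the policies gives $v_t\le\alpha\ip{q_t}{X_t}$. Since
$o_t=[v_t-\alpha x_t]_+$, the first claim follows. If $x_{t+1}=B+b$, then
$e_{t+1}(q)\le-b$. Otherwise $x_{t+1}=\alpha x_t-v_t+o_t+w_t$. Subtract
this from
\[
\ip q{X_{t+1}}\le\ip q{Z_t}+w_t
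=\ip{q-q_t}{Z_t}+\alpha\ip{q_t}{X_t}-v_t+w_t.\qedhere
\]
\end{proof}

A shortfall therefore requires a positive deficit, while an overflow
leaves a deficit of at most $-b$. The reserve separates these two events.

\section{Stock-priced control}
\label{sec:algorithm}

In this section $0<b<\infty$.

\subsection{The value of stock}

A unit of stock should be worth one at a shortfall and zero at an overflow.
We interpolate between these values by
\[
\phi(e)=
\begin{cases}
0,&e\le-b,\\
(e+b)^2/(2b),&-b\le e\le0,\\
e+b/2,&e\ge0.
\end{cases}
\]
This function is nonnegative and convex. Its derivative takes values in
$[0,1]$ and is $(1/b)$-Lipschitz. The number $d$ in the next lemma is needed
only for networks.

\begin{lemma}[One-step valuation]
\label{lem:value}
Let $e,e',\Delta\in\R$ and $d\ge0$. If $0\le o\le[\alpha e]_+$ and
$e'\le\max\{-b,\alpha e-o+d+\Delta\}$, then
\[
o-d+\phi(e')\le
\phi(e)+\phi'(\alpha e)\Delta+\frac{\Delta^2}{2b}+\frac b{2\tau}.
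\]
\end{lemma}

\begin{proof}
The function $\phi$ is nondecreasing and $1$-Lipschitz, and it vanishes up
to $-b$. Together with smoothness, this gives
\[
\phi(e')-d\le\phi(\alpha e-o+\Delta)
\le\phi(\alpha e-o)+\phi'(\alpha e-o)\Delta+\frac{\Delta^2}{2b}.
\]
If $o>0$, then $\alpha e-o$ and $\alpha e$ both lie in $[0,\infty)$, where
$\phi$ has slope one. So in all cases $\phi(\alpha e-o)=\phi(\alpha e)-o$ and
$\phi'(\alpha e-o)=\phi'(\alpha e)$. Finally, convexity gives
$\phi(\alpha e)\le\alpha\phi(e)+(1-\alpha)\phi(0)\le\phi(e)+b/(2\tau)$.
\end{proof}

\subsection{Controller}

After round $t$, the controller forms a loss vector $\ell_t\in\R^N$. Unless
stated otherwise, $\ell_t^i=c_t(u_t^i)$. Let $L_t=\sum_{s\le t}\ell_s$.
Choose $\eta>0$ and put
\[
a=\frac1\eta+\frac{B^2}{4b}.
\]
For a price $\lambda\in[0,1]$, let $q_t(\lambda)$ be the probability vector
with entries
\begin{equation}
\label{eq:weights}
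q_t^i(\lambda)\propto\exp\Bigl(\frac{\lambda Z_t^i-L_{t-1}^i}{a}\Bigr).
\end{equation}
In round $t$, the controller solves
\begin{equation}
\label{eq:price}
\lambda_t=\phi'\bigl(\alpha e_t(q_t(\lambda_t))\bigr),
\end{equation}
sets $q_t=q_t(\lambda_t)$, and acts by \eqref{eq:action}.

\begin{lemma}[Existence of the price]
\label{lem:price}
Equation \eqref{eq:price} has exactly one solution in $[0,1]$. A price at
which its two sides differ by at most $\varepsilon\le1$ can be found in
$O(N\log(2/\varepsilon))$ operations.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:weights} gives
\[
\Bigl|\frac{d}{d\lambda}e_t(q_t(\lambda))\Bigr|
=\frac{|\Cov_{q_t(\lambda)}(X_t,Z_t)|}{a}\le\frac{B^2}{4a}<b.
\]
The right side of \eqref{eq:price} is therefore a contraction of $[0,1]$.
The left side minus the right side is increasing and $2$-Lipschitz, so
bisection applies.
\end{proof}

\section{Regret guarantees}
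\label{sec:upper}

\begin{theorem}[Additive regret bound]
\label{thm:upper}
Let $0<b<\infty$ and
\[
\Gamma=\frac{B^2h}{4b}+\frac b2\Bigl(1+\frac T\tau\Bigr).
\]
The controller \eqref{eq:action}--\eqref{eq:price} with $\eta=\sqrt{8h/T}$
satisfies
\begin{equation}
\label{eq:upper-convex}
\Reg_T(\Pi)\le\sqrt{Th/2}+\Gamma.
\end{equation}
If instead $\eta$ is such that every $\exp(-\eta c_t)$ is concave, then
\begin{equation}
\label{eq:upper-curved}
\Reg_T(\Pi)\le h/\eta+\Gamma.
\end{equation}
When $\mu>0$, the latter condition holds with $\eta=\mu$.
\end{theorem}

The proof values the deficit relative to all mixtures at once. The price
in \eqref{eq:weights} cancels the first-order dependence of this value on
the mixture. The second-order dependence is absorbed by the term $B^2/(4b)$
in $a$, which is paid for once over the whole horizon. The following lemma
isolates this step. Define the mixability gap
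\[
\delta_t=c_t(v_t)+\frac1\eta\log\sum_iq_t^i\exp(-\eta\ell_t^i).
\]

\begin{lemma}[Priced exponential weights]
\label{lem:weights}
Let $\kappa,\epsilon\ge0$ and $a=1/\eta+\kappa$. For arbitrary vectors
$\ell_t,\Lambda_t\in\R^N$, let
$q_t^i\propto\exp((\Lambda_t^i-L_{t-1}^i)/a)$. Suppose that nonnegative
functions $F_t$ satisfy
\begin{equation}
\label{eq:drift}
c_t(u_t)-c_t(v_t)+F_{t+1}(q)
\le F_t(q_t)+\ip{q-q_t}{\Lambda_t}+\kappa\KL(q\|q_t)+\epsilon
\end{equation}
for all $t\le T$ and all probability vectors $q$. Then, for every such $q$,
\[
\sum_{t=1}^Tc_t(u_t)-\ip q{L_T}
\le ah+F_1(q_1)+T\epsilon+\sum_{t=1}^T\delta_t.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be uniform, and define
\[
\Psi_t(q)=\sum_{s<t}c_s(u_s)-\ip q{L_{t-1}}-a\KL(q\|\pi)+F_t(q).
\]
By the formula for $q_t$, the expression
$a\KL(q\|\pi)+\ip q{L_{t-1}-\Lambda_t}-a\KL(q\|q_t)$ does not depend on $q$.
Comparing its values at $q$ and $q_t$ yields
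\[
\ip q{L_{t-1}}+a\KL(q\|\pi)
=\ip{q_t}{L_{t-1}}+a\KL(q_t\|\pi)+\ip{q-q_t}{\Lambda_t}+a\KL(q\|q_t).
\]
Insert this identity and \eqref{eq:drift} into $\Psi_{t+1}(q)$. The terms
containing $\Lambda_t$ cancel, and we obtain
\[
\Psi_{t+1}(q)
\le\Psi_t(q_t)+\epsilon+c_t(v_t)-\ip q{\ell_t}-\frac1\eta\KL(q\|q_t)
\le\Psi_t(q_t)+\epsilon+\delta_t.
\]
The last step is the first inequality in \eqref{eq:hoeffding}. Apply this
bound at $q_{t+1}$ for $t<T$ and at the given $q$ for $t=T$. The result
follows from $\Psi_1(q_1)\le F_1(q_1)$, $F_{T+1}\ge0$, and
$\KL(q\|\pi)\le h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $F_t(q)=\phi(e_t(q))$ and $\Lambda_t=\lambda_tZ_t$. By
Lemma~\ref{lem:deficit}, Lemma~\ref{lem:value} applies with $e=e_t(q_t)$,
$e'=e_{t+1}(q)$, $o=o_t$, $d=0$, and $\Delta=\ip{q-q_t}{Z_t}$. Equation
\eqref{eq:price} says that $\phi'(\alpha e)=\lambda_t$, and
\eqref{eq:pinsker} gives $\Delta^2\le B^2\KL(q\|q_t)/2$. Hence
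\eqref{eq:drift} holds with $\kappa=B^2/(4b)$ and $\epsilon=b/(2\tau)$.
Since $F_1=\phi(0)=b/2$, any choice of loss vectors satisfies
\begin{equation}
\label{eq:master}
\sum_{t=1}^Tc_t(u_t)-\ip q{L_T}\le\frac h\eta+\sum_{t=1}^T\delta_t+\Gamma.
\end{equation}

Now let $\ell_t^i=c_t(u_t^i)$, and let $q$ be concentrated on a best policy.
The entries of $\ell_t$ lie in an interval of length one, and
$c_t(v_t)\le\ip{q_t}{\ell_t}$. Thus \eqref{eq:hoeffding} gives
$\delta_t\le\eta/8$, which proves \eqref{eq:upper-convex}. If
$\exp(-\eta c_t)$ is concave, Jensen's inequality gives $\delta_t\le0$,
which proves \eqref{eq:upper-curved}. A smooth admissible cost has
$c''\ge\mu\ge\mu(c')^2$, so $\exp(-\mu c)$ is concave. Mollification and
passage to the limit extend this to all admissible costs.
\end{proof}

An error $\varepsilon$ in \eqref{eq:price} adds at most $\varepsilon B$ to
the right side of \eqref{eq:drift}. Solving to accuracy $1/(Bt^2)$ in round
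$t$ therefore adds less than $2$ to the regret.

The bound also covers the SDAC policies
of~\cite{asgari2026sdac,asgari2026cumulative}. For memory $H$, their
withdrawals are $\sum_{i=1}^H\alpha^im_iw_{t-i}$, where $m_i\ge0$,
$\sum_im_i\le1$, and $w_s=0$ for $s\le0$.

\begin{corollary}[Disturbance-action policies]
\label{cor:sdac}
Let $B=\sum_{j=0}^{H-1}\alpha^j$ and $h=\log(H+1)$. With capacity $B+b$,
regret at most $\sqrt{Th/2}+\Gamma$ is attainable against all SDAC policies
of memory $H$. If $H^2\le\min\{T,\tau\}$, a suitable $b$ makes this
$O(\sqrt{T\log(H+1)})$ with an absolute constant.
\end{corollary}

\begin{proof}
Let $\Pi$ consist of the policy that never withdraws and the policies
$u_t^i=\alpha^iw_{t-i}$ for $1\le i\le H$. The latter have stock
$\sum_{j=1}^i\alpha^{j-1}w_{t-j}\le B$. Every SDAC policy withdraws
$\ip q{U_t}$ for some fixed $q$. Use
$\ell_t^i=c_t(v_t)+\zeta_t(u_t^i-v_t)$, where $\zeta_t\in[-1,1]$ is a
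subgradient of $c_t$ at $v_t$. Then $\ip q{\ell_t}\le c_t(\ip q{U_t})$ and
$\delta_t\le\eta/8$, so \eqref{eq:master} gives the first claim. For the
second, take $b=B\sqrt{h/(1+T/\tau)}$ and use $B\le H$.
\end{proof}

\subsection{Control without a reserve}

The term $\Gamma$ diverges as $b\to0$. For very small reserves we use
ordinary exponential weights and pay for its movement.

\begin{theorem}[Tracking bound]
\label{thm:zero}
Let $b=0$ and $h\le T$. For a suitable $\eta\in(0,1]$, the rule
\eqref{eq:action} with $q_t^i\propto\exp(-\eta L_{t-1}^i)$ satisfies
\[
\Reg_T(\Pi)\le
\min\Bigl\{2\sqrt{BTh},\ 3\Bigl(\frac{B^2h^2T}{\mu}\Bigr)^{1/3},\
\frac{26\tau h}{\mu}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\sd_q$ denote standard deviation under $q$. Applying a $1$-Lipschitz
function to the entries of a vector does not increase it. Put
\[
\sigma_t=\sd_{q_t}(\ell_t),\quad \rho_t=\sd_{q_t}(U_t),\quad
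s_t=\sd_{q_t}(X_{t+1}),\quad j_t=\ip{q_t}{\ell_t}-c_t(v_t).
\]
Then $\sigma_t\le\rho_t\le1/2$, $s_t\le B/2$, and $j_t\ge\mu\rho_t^2/2$.

Lemma~\ref{lem:deficit} with $q=q_t$ gives
$o_t+[e_{t+1}(q_t)]_+\le[e_t(q_t)]_+$. Summing from $e_1=0$ gives
\[
\sum_to_t\le\sum_t|\ip{q_{t+1}-q_t}{X_{t+1}}|.
\]
The ratio $q_{t+1}^i/q_t^i$ is at most $\exp(\eta)\le3$, and it is a
$3\eta$-Lipschitz function of $\ell_t^i$. Each inner product on the right is
the covariance under $q_t$ of this ratio with $X_{t+1}$, so its magnitude is
at most $3\eta\sigma_ts_t$. Also, $\exp(y)\le1+y+y^2$ for $|y|\le1$ gives
\[
\ip{q_t}{\ell_t}\le-\frac1\eta\log\sum_iq_t^i\exp(-\eta\ell_t^i)
+\eta\sigma_t^2.
\]
The logarithmic terms telescope to at most $\min_iL_T^i+h/\eta$. Therefore
\begin{equation}
\label{eq:tracking}
\Reg_T(\Pi)\le\frac h\eta+\sum_t\bigl(\eta\sigma_t^2+3\eta\sigma_ts_t-j_t\bigr)
\le\frac h\eta+\sum_t(2\eta B\sigma_t-j_t).
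\end{equation}

Each term of the last sum is at most $\eta B$, and $\eta=\sqrt{h/(BT)}$ gives
the first bound. Since $j_t\ge\mu\sigma_t^2/2$, each term is also at most
$2\eta^2B^2/\mu$, and $\eta=(\mu h/(B^2T))^{1/3}$ gives the second.

For the third bound, assume $\mu>0$ and $\tau<\infty$, and take
$\eta=\mu/(26\tau)$. The dynamics and $q_t\le\exp(\eta)q_{t-1}$ give, with
$s_0=0$,
\[
s_t\le\alpha\sd_{q_t}(X_t)+\rho_t
\le\alpha\exp(\eta/2)s_{t-1}+\rho_t
\le\Bigl(1-\frac1{4\tau}\Bigr)s_{t-1}+\rho_t.
\]
Taking Euclidean norms over $t$ yields $\|s\|_2\le4\tau\|\rho\|_2$. The first
sum in \eqref{eq:tracking} is then at most
$(\eta+12\eta\tau-\mu/2)\|\rho\|_2^2\le0$.
\end{proof}

\subsection{Storage networks}

Consider a directed graph whose vertices are $m$ stores and one outside
sink. Every store has an outgoing edge. An action is a vector of nonnegative
edge flows in a compact convex set $\mathcal U$ that is closed under
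decreasing coordinates toward zero. Let $\out_k(u)$ and $\inn_k(u)$ be the
total flows out of and into store $k$, and assume $\inn_k\le1$ on
$\mathcal U$. The stores start empty, and
\[
\out_k(u_t)\le\alpha x_{t,k},\qquad
x_{t+1,k}=\min\{C,\ \alpha x_{t,k}-\out_k(u_t)+\inn_k(u_t)+w_{t,k}\}.
\]
As before, $C=B$ for the policies and $C=B+b$ for the controller. The costs
$c_t:\mathcal U\to\R$ are convex and $1$-Lipschitz in the $\ell_1$ norm.
For an acyclic graph, let $\omega_k$ be the largest number of edges on a
path starting at $k$, and let $W=\sum_k\omega_k\le m^2$.

\begin{theorem}[Acyclic networks]
\label{thm:network}
Suppose that the graph is acyclic and $0<b<\infty$. Put
\[
\Gamma_W=W\Bigl(\frac{(B+1)^2h}{4b}+\frac b2\Bigl(1+\frac T\tau\Bigr)\Bigr).
\]
If each cost takes values in an interval of length $G$, a deterministic
feasible controller has regret at most $G\sqrt{Th/2}+\Gamma_W$. If each
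$\exp(-\eta c_t)$ is concave, one has regret at most $h/\eta+\Gamma_W$.
\end{theorem}

\begin{proof}
Define the deficit $e_{t,k}(q)$ separately at each store, and set
\[
Z_{t,k}^i=\alpha x_{t,k}^i-\out_k(u_t^i)+\inn_k(u_t^i)\in[0,B+1],
\qquad \kappa=\frac{W(B+1)^2}{4b}.
\]
Use the weights of Lemma~\ref{lem:weights} with
\[
\Lambda_t=\sum_k\omega_k\lambda_{t,k}Z_{t,k},\qquad
\lambda_{t,k}=\phi'(\alpha e_{t,k}(q_t)).
\]
The covariance bound in Lemma~\ref{lem:price} shows that the price map on
$[0,1]^m$ has Lipschitz constant at most $\kappa/a<1$ in the maximum norm.
These equations therefore have a solution.

Let $v_t=\sum_iq_t^iu_t^i$. At each store with
$\out_k(v_t)>\alpha x_{t,k}$, scale the outgoing flows down to total
$\alpha x_{t,k}$. The resulting action $u_t$ is feasible. Write
\[
o_k=\out_k(v_t-u_t),\qquad d_k=\inn_k(v_t-u_t),\qquad
\Delta_k=\ip{q-q_t}{Z_{t,k}}.
\]
Feasibility of the policies gives $0\le o_k\le[\alpha e_{t,k}(q_t)]_+$. If
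store $k$ is full at time $t+1$, then $e_{t+1,k}(q)\le-b$. Otherwise,
subtracting the dynamics as in Lemma~\ref{lem:deficit} gives
\[
e_{t+1,k}(q)\le\alpha e_{t,k}(q_t)-o_k+d_k+\Delta_k.
\]
Apply Lemma~\ref{lem:value} at each store, multiply by $\omega_k$, and add.
With weight zero at the sink, $\omega$ drops by at least one along every
edge. Hence
\[
\sum_k\omega_k(o_k-d_k)\ge\|v_t-u_t\|_1\ge c_t(u_t)-c_t(v_t).
\]
Together with \eqref{eq:pinsker}, this proves \eqref{eq:drift} for
$F_t(q)=\sum_k\omega_k\phi(e_{t,k}(q))$ and $\epsilon=Wb/(2\tau)$.
Lemma~\ref{lem:weights} bounds the regret by
$h/\eta+\sum_t\delta_t+\Gamma_W$. In the first case
$\delta_t\le\eta G^2/8$, and we take $\eta=\sqrt{8h/T}/G$. In the second
case $\delta_t\le0$.
\end{proof}

\section{Lower bounds and the minimax rate}
\label{sec:lower}

We return to a single store. For fixed $N,B,b,\alpha,\mu$, define
\[
\mathfrak R_T=\sup_\Pi\ \inf_{\mathcal A}\ \sup_{(w_t,c_t)_{t\le T}}
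\E_{\mathcal A}[\Reg_T(\Pi)].
\]
Here $\Pi$ ranges over lists of $N$ policies, $\mathcal A$ over randomized
causal feasible controllers, and the inputs over admissible sequences fixed
in advance. The three relevant rates are
\begin{gather*}
\Rpred=\min\Bigl\{\sqrt{Th},\frac h\mu\Bigr\},\qquad
\Rres=\frac{B^2h}{b}+B\sqrt{h\Bigl(1+\frac T\tau\Bigr)},\\
\Rtr=\min\Bigl\{\sqrt{BTh},\ \Bigl(\frac{B^2h^2T}{\mu}\Bigr)^{1/3},\
\frac{\tau h}{\mu}\Bigr\}.
\end{gather*}

Let $r=\lfloor\log_2N\rfloor$, so that $h/2\le r\le2h$. The main
constructions use $2^r$ withdrawal schedules, repeated if necessary to fill
the list. A schedule becomes a policy by clipping it to the available stock.
No clipping occurs on the inputs that we construct. These inputs depend on
finitely many independent uniform signs $\xi_j$, so a bound on the average
regret also holds for some fixed input sequence. We use Khintchine's
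inequality~\cite{haagerup1981} in the form
\begin{equation}
\label{eq:khintchine}
\E|\xi_1+\cdots+\xi_g|\ge\sqrt{g/2}.
\end{equation}

\subsection{An episode construction}

The adversary repeatedly offers a choice between selling early and selling
late at a martingale price. No causal rule gains from this choice in
expectation, but the best policy in hindsight does. A bounded martingale has
limited total variance, so the price must be reset from time to time. The
controller can profit from a reset only by carrying stock across it. The
adversary limits that stock by overflow or lets it leak away.

\begin{theorem}[Episode lower bound]
\label{thm:episodes}
Let $0<A\le B$, let $n,D\ge1$ be integers, and put $k=\lceil r/n\rceil$.
Assume $4A\le D$ and $kD\le\tau$. Then
\begin{equation}
\label{eq:episodes}
\mathfrak R_T\ge2^{-11}A\sqrt{rn}-\frac{\beta n}{64}-\frac{\mu nkA^2}{2D}
\end{equation}
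in each of the following cases:
\begin{enumerate}
\item[(i)] $A=B$, $\beta=b$, and $3nkD\le T$;
\item[(ii)] $\beta=0$ and $3nkD+(n-1)\tau\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
We specify arrivals and prices $P_t\in[0,1]$, and use the admissible costs
$c_t(u)=-P_tu+\mu u^2/2$. The only property needed is
\begin{equation}
\label{eq:sandwich}
-P_tu\le c_t(u)\le-P_tu+\mu u^2/2.
\end{equation}
We call $P_tu_t$ the revenue in round $t$.

\emph{Inputs.}
There are $n$ episodes. In case (ii), consecutive episodes are separated by
$\lceil\tau/2\rceil\le\tau$ idle rounds. Arrivals and prices are zero outside
the episodes. Each episode uses fresh signs $\xi_1,\ldots,\xi_k$ and the
variables
\[
\theta_0=\frac12,\qquad
\theta_j=\theta_{j-1}+\frac{\xi_j\theta_{j-1}(1-\theta_{j-1})}{\sqrt k},
\qquad p_j=\frac{1+\theta_j}{2}.
\]
Thus $(p_j)$ is a martingale in $[1/2,1]$ with mean $3/4$. For
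$V_j=\theta_j(1-\theta_j)\le1/4$, we have
\[
\E V_j=\E\bigl[V_{j-1}-V_{j-1}^2/k\bigr]\ge\Bigl(1-\frac1{4k}\Bigr)\E V_{j-1}.
\]
Bernoulli's inequality gives $\E V_j\ge3/16$ for $j\le k$, and so
\begin{equation}
\label{eq:increment}
\E[p_j-p_{j-1}]_+=\frac{\E V_{j-1}}{4\sqrt k}\ge\frac3{64\sqrt k}.
\end{equation}

Number the rounds of an episode by $s=1-D,\ldots,(3k-1)D$, and divide them
into $k$ blocks. Block $j$ has three phases:
\[
\begin{array}{c|c|c|c}
\text{Phase}&\text{Rounds}&w_s&P_s\\ \hline
\text{Recharge}&D&\alpha^sA/D&\alpha^{-s}p_{j-1}/64\\
\text{Early sale}&D&0&\alpha^{-s}p_{j-1}/64\\
\text{Late sale}&D&0&\alpha^{-s}p_j/64
\end{array}
\]
As an exception, the price is zero in the first recharge phase, where
$s\le0$. Since $kD\le\tau$ and $\tau\ge2$, we have $\alpha^{kD}\ge1/4$. All
prices and arrivals therefore lie in $[0,1]$. For any trajectory, the
rescaled stock $y_s=\alpha^{1-s}x_s$ satisfies
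\begin{equation}
\label{eq:rescaled}
y_{s+1}\le y_s-\alpha^{-s}u_s+\alpha^{-s}w_s,
\end{equation}
with equality unless the store overflows.

\emph{Policies.}
In each block, a policy withdraws $\alpha^sA/D$ in every round of exactly one
sale phase. Its rescaled stock rises from zero to $A$ and returns to zero.
For $s\ge1$ its stock is at most $y_s\le A$. For $s=1-j$ with $0\le j\le D$,
its stock is $\alpha^{-j}A(1-j/D)\le A$, because
$\alpha^j\ge1-j/\tau\ge1-j/D$. The schedule is thus feasible with capacity
$B$. Its revenue in block $j$ is $Ap_{j-1}/64$ for an early sale and
$Ap_j/64$ for a late sale. Its quadratic cost per block is at most
$\mu A^2/(2D)$.

Choose $r$ disjoint groups among the $nk$ blocks. A policy is specified by
one bit per group, which selects early or late sales throughout that group.
All other blocks use early sales. If $n\ge r$, then $k=1$ and the increments
$p_1-p_0=\pm1/8$ are independent across episodes. Take groups of size
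$\lfloor n/r\rfloor\ge n/(2r)$. By symmetry and \eqref{eq:khintchine}, the
positive part of the sum of the increments in a group has mean at least
$\sqrt{n/r}/32$. If $n<r$, take groups of size one. The same bound follows
from \eqref{eq:increment} and $k\le2r/n$. Each bit can be optimized
separately, so the largest policy revenue has mean at least
\begin{equation}
\label{eq:policy-revenue}
\frac A{64}\Bigl(\frac34nk+\frac{\sqrt{rn}}{32}\Bigr).
\end{equation}

\emph{Controller.}
Fix a controller and an episode. Let $Q$ be the revenue in the episode, $Y$
the stock at $s=1$, and $Y'$ the stock after its last round. Let $s_j$ be
the first late-sale round of block $j$. For $s\ge1$, multiply
\eqref{eq:rescaled} by the current level $p_{j-1}$ or $p_j$, and sum by
parts. The final rescaled stock is at least $Y'$, and $p_k\ge1/2$. Therefore
\[
64Q\le\frac34Y-\frac12Y'+\sum_{j=1}^k(p_j-p_{j-1})y_{s_j}
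+A\sum_{j=2}^kp_{j-1}.
\]
The bounded variable $y_{s_j}$ is determined before $\xi_j$ is revealed, so
the first sum has mean zero. Consequently,
\begin{equation}
\label{eq:online-revenue}
64\,\E Q\le\frac34kA+\frac34\E[Y-A]-\frac12\E Y'.
\end{equation}

In case (i), the capacity gives $Y-A\le b$. In case (ii), $Y\le A$ in the
first episode. In each later episode, $Y-A$ is at most
$\alpha^{\lceil\tau/2\rceil}\le\exp(-1/2)<2/3$ times the preceding value of
$Y'$. The last two terms of \eqref{eq:online-revenue} then have a
nonpositive sum over the episodes. In both cases the controller's total
expected revenue is at most $(\frac34nkA+\beta n)/64$. Subtract this from
\eqref{eq:policy-revenue} and apply \eqref{eq:sandwich}.
\end{proof}

\begin{corollary}[The cost of storage]
\label{cor:storage}
If $T\ge2^{20}Bh^{3/2}$, then $\mathfrak R_T\gtrsim\min\{\Rres,\Rtr\}$.
\end{corollary}

\begin{proof}
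The assumption implies $T\ge2^{18}Br^{3/2}$. Set $K=2^{16}$ and
$A=\min\{B,\tau/K\}$, and define
\begin{gather*}
n_1=1+\Bigl\lfloor\frac T{2\tau}\Bigr\rfloor,\qquad
n_2=\Bigl\lfloor r\Bigl(\frac B{64b}\Bigr)^2\Bigr\rfloor,\\
\bar n=\Bigl\lfloor\min\Bigl\{\frac T{48B},\
\Bigl(\frac{rT^2}{(K\mu A)^2}\Bigr)^{1/3},\
r\Bigl(\frac\tau{K\mu A}\Bigr)^2\Bigr\}\Bigr\rfloor.
\end{gather*}
Each of the three entries in the minimum is at least $r$, so $\bar n\ge r$.

For an integer $n$ with $\min\{n_1,r\}\le n\le\bar n$, put
$k=\lceil r/n\rceil$ and $D_0=\min\{T/(6nk),\tau/k\}$. We claim that
\begin{equation}
\label{eq:phase}
D_0\ge\max\bigl\{1,\ 8A,\ 2^{13}\mu Ak\sqrt{n/r}\bigr\}.
\end{equation}
If $n\ge r$, then $k=1$, $T/(6n)\ge8B$, and $\tau\ge\max\{1,8A\}$. The second
and third entries in the definition of $\bar n$ show that $T/(6n)$ and
$\tau$, respectively, are at least $2^{13}\mu A\sqrt{n/r}$. If $n<r$, then
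$n\ge n_1>T/(2\tau)$ and $nk\le2r$. Hence
$D_0=T/(6nk)\ge T/(12r)\ge2^{14}B\sqrt r$, whereas
$k\sqrt{n/r}\le2\sqrt r$. This proves \eqref{eq:phase}.

Take $D=\lfloor D_0\rfloor\ge D_0/2$. Then $4A\le D$, $kD\le\tau$, and
$3nkD\le T/2$. Moreover, $\mu nkA^2/(2D)\le2^{-13}A\sqrt{rn}$. Case (ii) of
Theorem~\ref{thm:episodes} applies to $n=\min\{n_1,\bar n\}$. If $A=B$ and
$n_2\ge n_1$, case (i) applies to $n=\min\{n_2,\bar n\}$, and then
$bn/64\le2^{-12}A\sqrt{rn}$. For either choice,
\[
\mathfrak R_T\ge2^{-13}A\sqrt{rn}.
\]

The definitions and $A\le B$ give
\[
B\sqrt{r\bar n}\gtrsim\Rtr,\qquad
B\sqrt{r\max\{n_1,n_2\}}\gtrsim\Rres.
\]
This finishes the proof when $A=B$. If $A<B$, then $B\le\tau<KB$. In that
case $A\ge B/K$ and $n_1\ge T/(2KB)\gtrsim\bar n$, so case (ii) alone gives
$\mathfrak R_T\gtrsim\Rtr$.
\end{proof}

\subsection{Prediction and cycles}

The next bound is the usual independent-sign argument, placed inside the
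storage model.

\begin{theorem}[Prediction lower bound]
\label{thm:prediction}
If $T\ge r+1$, then $\mathfrak R_T\gtrsim\Rpred$.
\end{theorem}

\begin{proof}
Let $w_t=1$ throughout, so that $\alpha x_t\ge1/2$ for $t\ge2$. Starting in
round $2$, form $r$ segments of length
$g=\lfloor\min\{(T-1)/r,\mu^{-2}\}\rfloor\ge1$. Within the segments use
\[
c_t(u)=\frac{\xi_tu}{2}+\frac\mu2\Bigl(u-\frac12\Bigr)^2,
\]
and elsewhere use $c_t(u)=\mu u^2/2$. Every controller has nonnegative
expected cost. In each segment, a policy withdraws either $1/2$ in all rounds
or $1/4$ in all rounds. It withdraws nothing elsewhere. If $S$ is the sum of
the signs in a segment, the better choice costs at most
$\min\{S/4,S/8\}+\mu g/32$. By \eqref{eq:khintchine} and $\mu\sqrt g\le1$,
this has mean at most
\[
-\frac{\sqrt g}{16\sqrt2}+\frac{\sqrt g}{32}\le-\frac{\sqrt g}{100}.
\]
Thus $\mathfrak R_T\ge r\sqrt g/100\gtrsim\Rpred$.
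\end{proof}

Acyclicity cannot be omitted from Theorem~\ref{thm:network}.

\begin{theorem}[Linear regret on a cycle]
\label{thm:cycle}
Consider one store with an exit edge and a loop. Let $\mathcal U=[0,1]^2$,
$\alpha=B=1$, $b\le1/2$, and $T\ge8$. There are two policies against which
every controller has worst-case expected regret at least
$\lfloor T/8\rfloor/4$.
\end{theorem}

\begin{proof}
One policy sends its whole stock through the exit, and the other sends it
through the loop. Put $n=\lfloor T/8\rfloor$. In the base instance, $w_t=1$
and $c_t(u)=-u^{\mathrm{exit}}$ for $t\le n+1$, and all later inputs vanish.
The exit policy earns $n$. Let $z_t=x_t-u_t^{\mathrm{exit}}$ for the
controller. If $\E z_t\ge3/4$ for all $2\le t\le n+1$, then $x_t\le3/2$ shows
that the controller earns at most $3n/4$ in expectation.

Otherwise, fix $j$ in this range with $\E z_j<3/4$. Change the instance so
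that $w_t=0$ for $t\ge j$ and $c_t(u)=-u^{\mathrm{loop}}$ for $t>j$. This
does not affect $z_j$. The loop policy earns $T-j$, and the controller earns
at most $n+z_j(T-j)$. The expected regret is at least
$(T-n-1)/4-n\ge n/4$.
\end{proof}

\subsection{Matching minimax rate}

\begin{theorem}[The regret--reserve tradeoff]
\label{thm:minimax}
Let $\alpha\in[1/2,1]$, $1\le B\le\tau$, $b\in[0,\infty]$, $\mu\in[0,1]$,
$N\ge2$, and $T\ge2^{20}B(\log N)^{3/2}$. Then
\[
\mathfrak R_T\asymp\Rpred+\min\{\Rres,\Rtr\}.
\]
\end{theorem}

\begin{proof}
Corollary~\ref{cor:storage} and Theorem~\ref{thm:prediction} give the lower
bound. Ignoring the reserve and using Theorem~\ref{thm:zero} gives
$\mathfrak R_T\le26\Rtr$. If $b>0$, apply Theorem~\ref{thm:upper} with the
reserve $\min\{b,B\sqrt{h/(1+T/\tau)}\}$. Then $\Gamma\le\Rres$, so
$\mathfrak R_T\le\Rpred+\Rres$.
\end{proof}

\begin{corollary}[The leading constant]
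\label{cor:constant}
Let $\alpha=1$ and $\mu=0$, and fix $B\ge1$ and $b>0$. Then
\[
\lim_{N\to\infty}\liminf_{T\to\infty}\frac{\mathfrak R_T}{\sqrt{Th/2}}
=\lim_{N\to\infty}\limsup_{T\to\infty}\frac{\mathfrak R_T}{\sqrt{Th/2}}=1.
\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:upper-convex}. The lower bound is the
classical one~\cite[Section~3.7]{cesabianchi2006}. With $w_t=1$, every binary
schedule starting in round $2$ is feasible. Draw $N$ such schedules
independently and uniformly, and use $c_1=0$ and $c_t(u)=\xi_t(u-1/2)$ for
$t\ge2$. Every controller has mean cost zero. The policy costs are
independent sums of $T-1$ uniform variables in $\{-1/2,1/2\}$. By the central
limit theorem and uniform integrability, their expected minimum divided by
$\sqrt T$ tends to $-M_N/2$, where $M_N$ is the expected maximum of $N$
independent standard normal variables. Finally, $M_N/\sqrt{2h}\to1$.
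\end{proof}

\begin{corollary}[Throughput over a fading channel]
\label{cor:throughput}
Let $\alpha=1$, and restrict the costs to $c_t(u)=-\log(1+g_tu)$ with
arbitrary gains $g_t\in[0,1]$. If $0<b<\infty$, a single controller satisfies
\[
\Reg_T(\Pi)\le\Bigl(1+\frac{B^2}{4b}\Bigr)\log N+\frac b2
\qquad\text{for all }T.
\]
If $b=0$ and $T\ge2^{20}Bh^{3/2}$, the minimax regret has order
$(B^2h^2T)^{1/3}$.
\end{corollary}

\begin{proof}
The function $\exp(-c_t)$ is affine, so \eqref{eq:upper-curved} applies with
$\eta=1$. Now let $b=0$. The cost $c_t$ is $g_t$-Lipschitz and has
$c_t''\ge g_t^2/4$. Hence $j_t\ge\sigma_t^2/8$ in \eqref{eq:tracking}, and
the second bound of Theorem~\ref{thm:zero} holds with $1/4$ in place of
$\mu$. For the lower bound, take $g_t=P_t$ in the episode construction. These
costs satisfy \eqref{eq:sandwich} with $\mu=1$. The proof of
Corollary~\ref{cor:storage} therefore applies, and $T\ge Bh$ gives
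$\Rtr=(B^2h^2T)^{1/3}$.
\end{proof}

Both parts of Corollary~\ref{cor:throughput} remain valid if the controller
and the policies see $g_t$ before acting. The upper bounds need only that
$U_t$ is known in round $t$. The lower bound needs only that the stock at the
start of a late-sale phase is fixed before the new price appears.

\section{Conclusion}

A reserve separates shortfalls from overflows, so stock can be valued by a
smooth function of the deficit. Pricing each policy's stock by the
derivative of this function removes the charge for changing policies. In a
lossless acyclic network with flow costs, control then obeys the regret
bounds of exponential weights up to a term that is independent of the
horizon. For a single store, the episode construction shows that the
dependence on the reserve and on leakage is optimal up to absolute
constants. Bandit feedback and the sharp dependence on the network remain
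outside these results.

\end{document}
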